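# Random Range Aggregation Can Slow Private Decentralized Optimization Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random aggregation has been proposed as a way to amplify local differential privacy (LDP) in decentralized optimization. In the most aggressive rule of Xiao, Ye and Devadas, every agent moves to a uniformly random point between the smallest and the largest value in its neighborhood. On average this is the midpoint rule, which needs $O(N^2)$ rounds to halve the disagreement on any connected graph with $N$ agents. We ask: *how much can independent, unbiased randomization slow this rule down?* When each agent randomizes over the central fraction $a$ of its local range, we show that the worst-case consensus time is $\Theta(N^2)\,e^{\Theta(aN)}$, uniformly for $a\in[0,1]$. The lower bound holds on fixed undirected graphs of bounded degree, and it carries over to the utility loss of private gradient descent. Centering the same random interval at a linear average restores polynomial convergence on these graphs, for all $a$ below a constant.

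## 1 Introduction

In decentralized optimization, agents repeatedly merge the estimates of their neighbors and take a step on a private loss. Under LDP, every published estimate carries noise. Xiao, Ye and Devadas [1] observed that a random merging step also hides the private gradient, and that the protection grows with the length of the interval over which the merged value is spread. Their Algorithm 2\* therefore uses the whole interval between the local minimum and the local maximum. In their experiment with ten agents, it reduces the privacy loss to 30% of the baseline at almost the same final accuracy. They expect it to cost something in convergence, but give no bound.

Earlier work suggests a moderate cost. The mean of the rule is the midpoint rule of approximate agreement [2]. Amir, Nazarov and Peres [3] proved that asynchronous midpoint updates halve the disagreement in $O(D^2)$ sweeps on every graph of diameter $D$, in any update order. Gan [4] studies the graph dependence of the related $\ell^p$ rules. Linear averaging at random times is also polynomial on undirected graphs [5]. The familiar exponential examples for averaging use directed edges [6] or a specially designed sequence of changing graphs [7], although some processes with discrete opinions are slow on fixed dense graphs [8]. To our knowledge, the consensus time of the midpoint rule with random weights has not been studied.

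**Problem Statement**: Let $\mathscr G$ be a connected undirected graph with $N\ge2$ vertices and diameter $D$. Let $\mathscr N[v]$ consist of $v$ and its neighbors. The rule acts on coordinates separately, so we treat one coordinate. For $a\in[0,1]$, the *range aggregator* of round $t$ is

$$\boxed{(\Phi_t x)_v=w_v^t\max_{\mathscr N[v]}x+(1-w_v^t)\min_{\mathscr N[v]}x,\qquad w_v^t=\frac{1+a\zeta_v^t}{2}}\tag{1}$$

where the $\zeta_v^t$ are independent and uniform on $[-1,1]$. The midpoint rule is $a=0$, and the rule of [1] is $a=1$. Write $\operatorname{osc}(x)=\max x-\min x$. For $x^t=\Phi_tx^{t-1}$, the *consensus time* is

$$T(\mathscr G,a)=\min\{t\ge1:\ \mathbb E\operatorname{osc}(x^t)\le\tfrac12\operatorname{osc}(x^0)\text{ for all }x^0\}.$$

**Differential Privacy**: We use the output-dependent privacy loss of [1]. Let $R_v(x)$ be the oscillation of $x$ on $\mathscr N[v]$. Given the past, the aggregate (1) is uniform on an interval of length $\omega=aR_v(x)$. Let $X$ be this value plus independent Laplace noise of density $\frac\beta2e^{-\beta|\cdot|}$, and let $P$ be the density of $X$. If the private data can shift $X$ by at most $s$, the amplification constant is

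$$\boxed{\gamma=\frac1{\beta s}\,\mathbb E\max_{|r|\le s}\Big|\log\frac{P(X)}{P(X+r)}\Big|}\tag{2}$$

Laplace noise alone has $\gamma=1$, so $1-\gamma$ is the fraction of privacy loss saved.

**Methodology Overview**: Read backwards in time, (1) gives the value of a tug-of-war game [9] in which both players know the biases of all the coins. On a tree, the player pulling away from the root can choose a child whose coins favor her. Her opponent has only one parent to move to. Fair noise thus creates a drift, as in a Brownian ratchet [11].

A branching tree has only logarithmic depth. We therefore join its leaves to one new root and repeat. Each junction lets the opponent choose among all the paths of a tree, and the main work is to show that this does not cancel the drift. The game serves only as intuition. The proofs use monotonicity and high moments.

**Contribution and organization**:

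(i) We determine the worst-case consensus time for all $N$ and $a$, up to absolute constants in the prefactor and the exponent (Theorems 3.1–3.3). Together with Lemma 2.1, this quantifies the tradeoff between amplification and speed.

(ii) We show that the resulting private optimizer can have constant utility loss for exponentially many rounds (Theorem 4.1). A recentred aggregator with the same interval length has a polynomial guarantee (Theorem 4.2).

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Algorithm Description and Privacy Analysis

Agent $v$ holds a convex function $f_v$ on $[-1,1]$, and the goal is to minimize $F=\frac1N\sum_vf_v$. Let $\Pi$ be the projection onto $[-1,1]$. For $a=1$, the following is Algorithm 2\* of [1] with the projection written out.

> **Algorithm 1: Private Gradient Descent with Range Aggregation**
>
> **Input:** functions $f_v$, step sizes $\eta_t\ge0$, noise parameters $\beta_t$, and $x^0\in[-1,1]^N$.
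>
> For $t=1,2,\dots$, each agent $v$ draws $\zeta_v^t$ and an independent Laplace variable $\Delta_v^t$ with parameter $\beta_t$. It then sends to its neighbors
> $$x_v^t=\Pi\big[(\Phi_tx^{t-1})_v-\eta_tf_v'(x_v^{t-1})+\Delta_v^t\big].$$

Theorem 2.3 of [1] bounds $\gamma$ from above. We need an elementary bound in the other direction, which is proved in Appendix A.

**Lemma 2.1.** *For every $s>0$ and $\omega=aR_v(x)>0$,*
$$\gamma\ \ge\ \frac{1-e^{-\beta\omega/2}}{\beta\omega/2}\ \ge\ 1-\frac{a\beta R_v(x)}4 .$$
*The first inequality becomes an equality as $s\to0$.*

Thus, when the local range is comparable to the noise scale $1/\beta$, saving a constant fraction of the privacy loss requires $a$ to be bounded away from zero.

## 3 Convergence and Randomization Tradeoff Analysis

We begin with upper bounds, proved in Appendix B. The second one adapts the modulus of continuity argument of [3].

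**Theorem 3.1.** *For every connected graph and every $a\in[0,1]$, we have $T(\mathscr G,a)\le9N^2e^{6aD}$. If $a\le1/2$, then also $T(\mathscr G,a)\le9D^2e^{3aD}$.*

In particular, graphs of logarithmic diameter have polynomial consensus time. The second bound holds even if an adversary chooses the weights in $[\frac{1-a}2,\frac{1+a}2]$. We now show that independent fair weights are as harmful as this adversary, up to constants in the prefactor and the exponent.

Define an infinite *chain* $H(k,h)$ with *hubs* $o_0,o_1,\dots$ as follows. Each hub $o_i$ is the root of its own complete $k$-ary tree of depth $h-1$. Every leaf of this tree is joined to $o_{i+1}$. The tree together with $o_{i+1}$ is called *cell $i$*.

The *level* $\ell(v)$ is the distance from $v$ to $o_0$. Every edge joins consecutive levels, and $\ell(o_i)=ih$. The *pinned process* $y^t$ equals $1$ at $o_0$ at all times. At all other vertices it starts from $0$ and follows (1).

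**Theorem 3.2.** *There are absolute constants $c_0\in(0,1]$ and $C_0$, and two pairs $(k,h)$, with the following property. For every $a\in(0,1]$, the pinned process on one of the two chains satisfies*
$$\mathbb E\sup_v e^{c_0a\ell(v)}y_v^t\le C_0\qquad\text{for all }t\ge0 .$$

The proof is in Appendix C. For $a=0$, the pinned value diffuses along the whole chain. For any $a>0$, its influence stays exponentially small beyond distance $O(1/a)$, uniformly in time. Gluing two truncated chains at $o_0$ gives our main result, proved in Appendix D.

**Theorem 3.3.** *For all $N\ge2$ and $a\in[0,1]$,*
$$cN^2e^{caN}\ \le\ \max_{\mathscr G}T(\mathscr G,a)\ \le\ 9N^2e^{6aN},$$
*where the maximum is over connected graphs with $N$ vertices. The lower bound holds on a graph of maximum degree at most $C$.*

Randomization therefore preserves the worst-case time $O(N^2)$ exactly when $a=O(1/N)$. It keeps that time polynomial exactly when $a=O(\log N/N)$. By Lemma 2.1, the privacy saving in the latter regime is only $O(\beta R_v\log N/N)$. The rule of [1] has worst-case consensus time $e^{\Theta(N)}$.

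## 4 Utility Loss under LDP on General Graphs

We now restore the gradients and the Laplace noise. As in [1], utility is measured at averages of the network means $\bar x^t=\frac1N\sum_vx_v^t$. We consider summable noise scales, such as the geometric schedules used there. Let $x^*$ minimize $F$.

**Theorem 4.1.** *Let $aN\ge C$. There are a connected graph with $N$ vertices and maximum degree at most $C$, and quadratics $f_v$ with $1\le f_v''\le3$, such that the following holds. Start Algorithm 1 with every agent at $x^*$. Take $\eta_1=1$, arbitrary later step sizes, and noise with $\sum_t\beta_t^{-1}\le1/(8+8\log N)$. If $K\le cN^2e^{caN}$, then every fixed convex combination $\tilde x$ of $\bar x^1,\dots,\bar x^K$ satisfies*
$$\mathbb EF(\tilde x)-F(x^*)\ge1/32 .$$

The proof is in Appendix E. The slowdown needs both the randomness and the centering at the midpoint. To see this, let $\mathcal L$ be the graph Laplacian, let $d_{\max}$ be the maximum degree, and put $W=I-\mathcal L/(2d_{\max})$. Consider

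$$(\Phi'_tx)_v=(Wx)_v+\tfrac a2\,\zeta_v^tR_v(x).\tag{3}$$

At any given state, (3) has the same interval length as (1), and hence the same $\gamma$. The next theorem, proved in Appendix F, combines standard arguments for state-dependent consensus noise [12] and distributed gradient methods [13].

**Theorem 4.2.** *Let $a^2\le1/d_{\max}$ and $|f_v'|\le G$. Run Algorithm 1 with (3) in place of (1), and put $\tilde x=\sum\eta_t\bar x^{t-1}/\sum\eta_t$. Then*
$$\mathbb EF(\tilde x)-F(x^*)\le\frac{4+25\,G^2NDd_{\max}\sum\eta_t^2+2\sum\beta_t^{-2}}{2\sum\eta_t},$$
*where all sums run over $2\le t\le K$.*

Take the instance of Theorem 4.1, a sufficiently small constant $a$, and $\eta_t=t^{-1/2}$. The loss under (3) is $O(N^2\log K/\sqrt K)$. The loss under (1) is at least $1/32$ for $e^{\Omega(N)}$ rounds.

## 5 Conclusion

Unbiased randomization of a nonlinear aggregator can turn quadratic consensus time into exponential consensus time. For the range aggregator, the worst-case exponent is of order $aN$. A random aggregator therefore cannot be justified by the convergence of its mean rule alone.

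Our results concern Algorithm 2\* of [1] and do not contradict the convergence claims there for other aggregators. They are asymptotic, and the degree bound in our construction is very large. We do not know whether degree three suffices, or whether Theorem 4.1 extends to noise whose scales are not summable.

## A Proof of Lemma 2.1

Center $X$ at zero. Its density $P$ is even, positive, continuously differentiable and log-concave, with $P(0)=(1-e^{-\beta\omega/2})/\omega$. Concavity gives
$$\log P(x)-\log P(x+r)\ge-r(\log P)'(x).$$
Hence the maximum in (2) is at least $s|(\log P)'(X)|$, whose mean is $s\int|P'|=2sP(0)$. This is the first inequality. The second follows from $1-e^{-u}\ge u-u^2/2$. Since $|(\log P)'|\le\beta$, dominated convergence gives the limit. ∎

## B Proof of Theorem 3.1

We use the following properties of (1) here and below.

- The map $\Phi_t$ is monotone, and $\Phi_t(\alpha x+b)=\alpha\Phi_tx+b$ for scalars $\alpha\ge0$ and $b$. This holds for every realization of the weights, so comparison profiles may depend on the weights.
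- In $r$ rounds, a value depends only on values and weights within distance $r$.
- If $x^t$ follows (1), then $-x^t$ follows (1) with weights $1-w_v^t$, which have the same law.
- We have $1-w_v^t\ge U_v^t/2$, where $U_v^t=(1-\zeta_v^t)/2$ is uniform on $[0,1]$.

**The case $a\le1/2$.** Put $q=(1+a)/2$ and
$$\Omega_t(n)=\max\{x_u^t-x_v^t:\operatorname{dist}(u,v)\le2n\}.$$
Let $M_v$ and $m_v$ be the maximum and minimum of $x^t$ on $\mathscr N[v]$. Since all weights lie in $[1-q,q]$,
$$x_u^{t+1}-x_v^{t+1}\le q(M_u-m_v)+(1-q)(m_u-M_v).$$
If $\operatorname{dist}(u,v)\le2n$ and $n\ge1$, some points of $\mathscr N[u]$ and $\mathscr N[v]$ are within distance $2n-2$. Therefore
$$\Omega_{t+1}(n)\le q\,\Omega_t(n+1)+(1-q)\,\Omega_t(n-1).$$
Also $\Omega_t(0)=0$, and $\Omega_t(n)=\operatorname{osc}(x^t)$ for $n\ge D$.

Consider the walk on $\{0,\dots,D\}$ that moves down with probability $1-q$ and otherwise moves up, or stays put if it is at $D$. By the recursion, $\operatorname{osc}(x^t)$ is at most $\operatorname{osc}(x^0)$ times the probability that this walk, started at $D$, has not hit $0$ by time $t$.

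Let $r=q/(1-q)\le e^{3a}$. The mean time to go from $n$ to $n-1$ is $(1-q)^{-1}\sum_{j=0}^{D-n}r^j\le4Dr^D$. So the mean hitting time is at most $4D^2e^{3aD}$, and Markov's inequality gives $T\le9D^2e^{3aD}$.

**The case $a>1/2$.** Let $M=\max x^0$, and let $o$ minimize $x^0$. For each $v$, fix a sequence $o=v_0,\dots,v_D=v$ in which consecutive vertices are equal or adjacent. By (1),
$$M-x_{v_j}^j\ge(1-w_{v_j}^j)(M-x_{v_{j-1}}^{j-1}).$$
Thus $M-x_v^D\ge2^{-D}\operatorname{osc}(x^0)\prod_{j=1}^DU_{v_j}^j$.

Since $\mathbb EU^{-1/2}=2$, each product is below $(2N2^D)^{-2}$ with probability at most $1/(2N)$. A union bound over $v$ gives
$$\mathbb E\operatorname{osc}(x^D)\le\Big(1-\frac1{8N^28^D}\Big)\operatorname{osc}(x^0).$$
Iterating, $T\le8N^2D\,8^D\le8N^216^D\le8N^2e^{6aD}$. ∎

## C Proof of Theorem 3.2

Part C.1 defines an absolute constant $a_0$ and treats $a\le a_0$. Parts C.2 and C.3 treat $a\ge a_0$ on a different chain, with their own auxiliary constants.

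### C.1 Weak randomization

Take $h=20$. The branching number $k$ is chosen below. Fix a $20$-periodic function $\chi$ on the integers with
$$\tfrac12\chi(j-1)+\tfrac12\chi(j+1)-\chi(j)=\tfrac1{10}-2\cdot\mathbf 1\{j\equiv19 \bmod 20\}.$$
It exists because the right side sums to zero over a period. Put
$$\Gamma=4+\max|\chi|,\qquad a_0=\frac1{20\Gamma},\qquad\tau=\lceil80\Gamma\rceil,$$
and let $0<a\le a_0$.

**A linear profile drifts.** Fix a block of $\tau$ consecutive rounds, and let $\Psi$ be the composition of their maps. Call a vertex *good* if it is not a hub and $\zeta_v^t\le-0.9$ throughout the block. Define
$$\psi(v)=\begin{cases}4&\text{if $v$ is not good,}\\ 4/3&\text{if $v$ is good and its parent is not,}\\ 0&\text{if $v$ and its parent are both good.}\end{cases}$$

Fix a level $j>\tau$. Let $\mathcal A_j$ be the event that every non-leaf vertex with $|\ell(v)-j|\le\tau$ has a good child. Then
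$$\Pr(\mathcal A_j^c)\le(2\tau+1)k^{19}(1-20^{-\tau})^k.\tag{4}$$

Assume $\mathcal A_j$, and let $|\ell(v)-j|\le\tau$. Let $v^+$ be a good child of $v$, or the next hub if $v$ is a leaf. Let $v^-$ be any neighbor of $v$ at level $\ell(v)-1$. For a round $t$ of the block, consider
$$\tfrac12\psi(v^-)+\tfrac12\psi(v^+)+\zeta_v^t-\psi(v).$$
If $v$ is not a leaf, the three cases in the definition of $\psi(v)$ give the respective upper bounds
$$2+\tfrac23+1-4,\qquad 2+0-0.9-\tfrac43,\qquad\tfrac23+0-0.9-0.$$
Each is at most $-1/5$. If $v$ is a leaf, the bounds increase by at most $2$. Hence $g=\psi+\chi\circ\ell$ satisfies $|g|\le\Gamma$ and
$$\tfrac12g(v^-)+\tfrac12g(v^+)+\zeta_v^t\le g(v)-\tfrac1{10}.$$

Put $\phi=-\ell+ag$. Since $2a\Gamma<1$, the maximum of $\phi$ on $\mathscr N[v]$ is attained at some $v^-$. Its minimum is at most $\phi(v^+)$. Therefore
$$\begin{aligned}(\Phi_t\phi)_v&\le\tfrac12\big(\phi(v^-)+\phi(v^+)\big)+\tfrac a2\zeta_v^t\big(2+ag(v^-)-ag(v^+)\big)\\&\le\phi(v)-\tfrac a{10}+a^2\Gamma\ \le\ \phi(v)-\tfrac a{20}.\end{aligned}$$
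Iterate over the block and use $2\Gamma\le\tau/40$. For every $v$ at level $j$, this gives the first of the bounds
$$\Psi(-\ell)_v\le-j-\frac{a\tau}{40}\ \text{ on }\mathcal A_j,\qquad\quad\Psi(-\ell)_v\le-j+a\tau\ \text{ always}.\tag{5}$$
The second holds because $\Phi_t(-\ell)\le-\ell+a$ away from $o_0$.

**An exponential profile contracts.** Put $\vartheta=a/(80\tau)$ and $\sigma=\vartheta^2\tau^2$, so that $\vartheta a\tau=80\sigma$. On levels within $\tau$ of $j$,
$$e^{-\vartheta(\ell-j)}\le1+\sigma-\vartheta(\ell-j).$$
Let $\Lambda_j=\max_{\ell(v)=j}\Psi(e^{-\vartheta(\ell-j)})_v$. By (5), $\Lambda_j\le1-\sigma$ on $\mathcal A_j$, and $\Lambda_j\le1+81\sigma$ always.

Let $Q=2(2\tau+1)$ and $p=\sigma^{-1}\log Q$. Choose $k$ so that the right side of (4) is at most $Q^{-82}$. This choice does not depend on $a$. Then
$$\mathbb E\Lambda_j^p\le Q^{-1}+Q^{-82}Q^{81}=\frac1{2\tau+1}.$$

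Set $Z_j(t)=e^{\vartheta j}\max_{\ell(v)=j}y_v^t$. For $j\le\tau$ we have $Z_j(t)\le e$ at all times. For $j>\tau$ we have $Z_j(t)=0$ when $t<\tau$, and for every $t\ge0$,
$$Z_j(t+\tau)^p\le\Lambda_j^p\sum_{|j'-j|\le\tau}Z_{j'}(t)^p .$$
Here $\Lambda_j$ is formed from rounds $t+1,\dots,t+\tau$, so it is independent of $y^t$. By induction, $\mathbb EZ_j(t)^p\le e^p$ for all $j$ and $t$.

Finally, $a\tau\le5$ gives $p\vartheta/2=40\log Q/(a\tau)\ge1$. Hence
$$\mathbb E\Big(\sup_ve^{\vartheta\ell(v)/2}y_v^t\Big)^p\le e^p\sum_{j\ge0}e^{-p\vartheta j/2}\le2e^p .$$
Since $p\ge1$, this proves the theorem for $a\le a_0$.

### C.2 Strong randomization: one cell

Now let $a\in[a_0,1]$ and $k=20$. In a cell, the root has depth $0$ and the next hub has depth $h$. The *cell process* $u^t$ is held at $1$ at the root and at $0$ at the next hub. Elsewhere in the cell it starts from $1$ and follows (1).

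**Lemma C.1.** *There are $p\ge1$ and an integer $A\ge1$, independent of $h$ and of $a\in[a_0,1]$, such that $\mathbb E(u_v^{Ah})^p\le21^{-j}$ for every vertex $v$ at depth $j$.*

There are at most $20^j$ vertices at depth $j$, so the lemma also controls the largest value at that depth.

*Proof.* Write a weight as $w=\frac{1-a}2+aU$, with $U$ uniform on $[0,1]$. Let $w_*$ be the minimum of $20$ independent weights. Put
$$z=\frac{23}a,\qquad\kappa=\log21+\frac{(1-a)z}2,\qquad\nu=\log\frac{482}{441},\qquad b=23-2\log21-\nu>0 .$$
Then $2\kappa+\nu+b=z$, and
$$\mathbb Ee^{\kappa+\nu-z(1-w)}=\frac{482}{21}\,\mathbb Ee^{-23(1-U)}<\frac{482}{483}.\tag{6}$$
Using $\log(1-r)\le-r-r^2/2$, we also have
$$\begin{aligned}\mathbb Ee^{-\kappa+zw_*}&=\frac{20}{21}\int_0^1e^{23r}(1-r)^{19}\,dr\\&\le\int_{\mathbb R}e^{4r-19r^2/2}\,dr=e^{8/19}\sqrt{2\pi/19}<0.9 .\end{aligned}\tag{7}$$

Let $X_p(w)=we^{(\kappa+\nu)/p}+(1-w)e^{-(\kappa+b)/p}$. As $p\to\infty$,
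$$X_p(w)^p\to e^{\kappa+\nu-z(1-w)}=e^{-b-\kappa+zw}.$$
The convergence is uniform in $w\in[0,1]$ and $a\in[a_0,1]$, because $\kappa$ is bounded. By (6) and (7), there are absolute constants $p\ge1$ and $\rho<1$ with
$$\|X_p(w)\|_p\le\rho,\qquad\|X_p(w_*)\|_p\le\rho e^{-b/p}.\tag{8}$$
Here $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

For $v$ at depth $j<h$, let $\underline u_v$ be the minimum of $u$ over the neighbors of $v$ at depth $j+1$. Let $I(g)$ be the statement that, for every $j$ and every $v$ at depth $j$,
$$\|u_v\|_p\le ge^{-\kappa j/p}\quad(j\le h),\qquad\quad\|\underline u_v\|_p\le ge^{-(\kappa(j+1)+b)/p}\quad(j<h).$$
We claim that $I(g)$ at time $t$ implies $I(\max\{1,\rho g\})$ at time $t+1$.

Let $v$ have depth $1\le j\le h-1$, and let $\overline u_v=\max_{\mathscr N[v]}u$. Bounding the maximum by a sum and using $e^\kappa\ge21$,
$$\mathbb E(\overline u_v^t)^p\le g^pe^{-\kappa j}(e^\kappa+1+20e^{-\kappa})\le g^pe^{-\kappa j}e^{\kappa+\nu}.$$
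We have $u_v^{t+1}\le w_v^{t+1}\overline u_v^t+(1-w_v^{t+1})\underline u_v^t$. Condition on all weights of round $t+1$, which are independent of $u^t$. Minkowski's inequality gives
$$\mathbb E\big[(u_v^{t+1})^p\mid w^{t+1}\big]\le g^pe^{-\kappa j}X_p(w_v^{t+1})^p.\tag{9}$$

Taking expectations and using (8) proves the first bound of $I(\rho g)$ at depth $j$. For the second bound at depth $j-1$, apply (9) to the child with the smallest new weight. This child is determined by $w^{t+1}$, and its weight has the law of $w_*$, so (8) applies again. The remaining bounds concern only the fixed values $1$ and $0$. This proves the claim.

At time zero, $I(e^{(\kappa h+b)/p})$ holds. Hence $I(1)$ holds at time $Ah$ for an absolute integer $A$. The lemma follows from $e^\kappa\ge21$. ∎

### C.3 Strong randomization: the chain

Put $\tau=Ah$ and $B=4A+1$. The height $h$ is chosen below. For $t\ge\tau$, define
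$$M_i(t)=\max\{y_v^s:\ \ell(v)\ge ih,\ t-\tau\le s\le t\}.$$
This quantity is nonincreasing in $i$. We show that it rises at a rate $e^{-\Omega(h)}$, and falls toward $M_{i+1}$ at the much larger rate $e^{-O(\log^4h)}$.

Let $u^{i,t}$ be the result of running a fresh cell process in cell $i$ with the weights of rounds $t-\tau+1,\dots,t$. Suppose that $m\ge m'$, $m\ge M_i(t)$ and $m'\ge M_{i+1}(t)$. Monotonicity gives
$$y^t\le m'+(m-m')u^{i,t}\quad\text{on cell }i.\tag{10}$$

**The rise.** Let $\lambda_i(t)$ be the maximum of $u^{i,t}$ over the leaves. Lemma C.1 gives
$$\mathbb E\lambda_i(t)\le(20/21)^{(h-1)/p}.$$
Let $i\ge1$. By (10), the values of $y^t$ on the leaves of cell $i-1$ are at most $M_i(t)+\lambda_{i-1}(t)M_{i-1}(t)$. These leaves are the only outside neighbors of $\{\ell\ge ih\}$. Hence
$$M_i(t+1)\le M_i(t)+\lambda_{i-1}(t)M_{i-1}(t).\tag{11}$$

Fix $i>B$ and $t\ge\tau$, and put
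$$Y=\max_{\ell(v)\ge(i-B)h}y_v^{t-\tau},\qquad\xi=\sum_{s=t}^{t+3\tau}\big(\lambda_{i-1}(s)+\lambda_i(s)\big).$$
Then $Y\le M_{i-B}(t)$. The variable $\xi$ uses only rounds after $t-\tau$, so it is independent of $Y$. Its mean is at most
$$\varepsilon=2(3\tau+1)(20/21)^{(h-1)/p}.$$

Since $(i-1)h-4\tau=(i-B)h$, locality gives $M_{i-1}(s)\le Y$ for $t\le s\le t+3\tau$. Set
$$m=M_i(t)+\xi Y,\qquad m'=M_{i+1}(t)+\xi Y.$$
Summing (11) shows that $M_i(s)\le m$ and $M_{i+1}(s)\le m'$ for all these $s$. Together with the leaf bound preceding (11), it also shows that $y^s\le m$ on the leaves of cell $i-1$.

**The fall.** Let $J=\lceil\log^2h\rceil$ and $\alpha=20^{-2J}$. Let $\mathcal A$ be the event that, for every $s\in[t+\tau,t+3\tau]$:

- $u^{i,s}\le1/2$ at all depths at least $J$;
- $1-w_v^s\ge\alpha$ at all vertices of cell $i$ with depth less than $J$.

This event uses only rounds after $t$, so it is independent of $(M_i(t),M_{i+1}(t))$. By Lemma C.1, Markov's inequality and $\Pr(1-w<\alpha)\le2\alpha$,
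$$\Pr(\mathcal A^c)\le(2\tau+1)\big(21\cdot2^p(20/21)^J+2\cdot20^{-J}\big).$$
For large $h$, this is at most $1/2$, and $J<h$.

Assume $\mathcal A$. By (10) and $M_{i+1}(s)\le m'$,
$$y_v^s\le m-\tfrac12(m-m')\qquad\text{if }\ell(v)\ge ih+J\text{ and }t+\tau\le s\le t+3\tau.$$
Now take a vertex of cell $i$ at depth less than $J$. Its local maximum is at most $m$, its local minimum is at most the value at any child, and the weight on that minimum is at least $\alpha$. Induction on $r=1,\dots,J$ therefore gives
$$y_v^s\le m-\tfrac12\alpha^r(m-m')\qquad\text{if }\ell(v)=ih+J-r\text{ and }t+\tau+r\le s\le t+3\tau.$$

Put $\delta=\alpha^J/4$. Since $J\le\tau$, we have shown that
$$M_i(t+3\tau)\le M_i(t)+\xi Y-2\delta\,\mathbf 1_{\mathcal A}\big(M_i(t)-M_{i+1}(t)\big).$$

**Combining the two.** Let $\mu_i(t)=\mathbb EM_i(t)$. The two independence statements give
$$\mu_i(t+3\tau)\le(1-\delta)\mu_i(t)+\delta\mu_{i+1}(t)+\varepsilon\mu_{i-B}(t).\tag{12}$$
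As $h\to\infty$, we have $\varepsilon=e^{-\Omega(h)}$ and $\delta=e^{-O(\log^4h)}$, while $B$ is fixed. Fix $h$ large enough that also $2^B\varepsilon\le\delta/2$.

We claim that $\mu_i(t)\le2^{B-i}$ for all $i\ge0$ and $t\ge\tau$. This is trivial for $i\le B$. For $i>B$ and $t<4\tau$, locality gives $\mu_i(t)=0$. The remaining cases follow from (12) by induction, since $1-\delta+\delta/2+2^B\varepsilon\le1$.

Every time $t\ge0$ lies in one of the windows defining $M_i$. Hence
$$\mathbb E\sup_ve^{\ell(v)/(2h)}y_v^t\le\sum_{i\ge0}e^{(i+1)/2}\,2^{B-i}\le C .$$
Since $a\le1$, this proves the theorem for $a\ge a_0$. ∎

## D Proof of Theorem 3.3

The upper bound follows from Theorem 3.1. For the lower bound, an *arm* is a chain truncated at a hub $o_n$, of level $L=nh$. Call a process $u^t$ on an arm a *subsolution* if $u^t\le1$ everywhere and, at every $v\ne o_0$,
$$u_v^0\le0,\qquad u_v^t\le(\Phi_tu^{t-1})_v\quad(t\ge1).$$

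We use a deterministic barrier similar to the exponential cones of [10]. For $\theta>0$, put $\varphi(v)=\cosh(\theta(L-\ell(v)))$. The addition formula gives
$$\Phi_t\varphi\le(\cosh\theta+a\sinh\theta)\,\varphi\le e^{\theta^2+a\theta}\varphi\qquad\text{away from }o_0.\tag{13}$$
This includes $o_n$, where $\varphi=1$ and the local maximum is $\cosh\theta$.

**Lemma D.1.** *Take an arm of the chain given by Theorem 3.2, and let $\theta=c_0a$. For a subsolution $u$, put $m_t=\max_{s\le t}\max\{u_{o_n}^s,0\}$. Let $y$ be the pinned process with the same weights on the arm. Then*
$$u^t\le m_t+y^t,\qquad\mathbb Em_t\le C(1+a^2t)e^{-\theta L}.$$

*Proof.* The first inequality holds at time zero, and it holds at $o_0$ and $o_n$ at all times. Every other vertex has the same neighborhood in the arm as in the chain. So the inequality follows by induction, since $m_t$ is nondecreasing.

Let $Z_t=\sup_ve^{\theta\ell(v)}y_v^t\ge1$. Then
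$$u^t\le m_t+2Z_te^{-\theta L}\varphi,$$
and the right side is at least $1$ at $o_0$. By (13) and $\theta\le a$, for all $s\ge0$,
$$u^{t+s}\le m_t+2Z_te^{-\theta L}e^{2a^2s}\varphi .$$
Evaluating at $o_n$ gives $m_{t+\lceil a^{-2}\rceil}\le m_t+2e^4Z_te^{-\theta L}$. Take expectations, use $\mathbb EZ_t\le C_0$, and sum from $m_0=0$. ∎

**The case $aN\ge C_1$, with $C_1$ a large constant.** Glue two equal arms at $o_0$, making them as long as $N$ vertices allow. Attach the $O(1)$ remaining vertices as a path at $o_0$. This graph has bounded degree, and $L\ge cN$.

Start with $x^0=-1$ on the first arm and $x^0=1$ on the second, except that $o_0$ and the remaining vertices start at $0$. Then $(1+x^t)/2$ is a subsolution on the first arm. Likewise $(1-x^t)/2$ is a subsolution on the second, with weights $1-w$. Comparing the two ends and using Lemma D.1,
$$\mathbb E\operatorname{osc}(x^t)\ge2-C(1+a^2t)e^{-\theta L}.$$
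At $t=T(\mathscr G,a)$, the left side is at most $1$. If $C_1$ is large enough that $Ce^{-\theta L}\le1/2$, this forces $T\ge ca^{-2}e^{\theta L}$. Since $e^{\theta L/2}\ge(\theta L)^2/8$, we obtain $T\ge cN^2e^{caN}$.

**The case $aN<C_1$.** It suffices to show $T\ge cN^2$, and we may assume $N\ge3$. Use the same construction and initial values, but let the arms be paths of length $L=\lfloor(N-1)/2\rfloor$. Take $\theta=4/L$.

By (13), every subsolution is at most $e^{(\theta^2+a\theta)t}\varphi/\cosh4$. For $t\le L^2/(16+4C_1)$, its value at the end of the arm is therefore at most $e/\cosh4<1/4$. Hence $\operatorname{osc}(x^t)>1$ at all these times. ∎

## E Proof of Theorem 4.1

Take the graph from the first case of Appendix D. Let $V_1$ and $V_2$ be its two arms with $o_0$ removed. Put
$$f_v(x)=\begin{cases}\frac12(x+1)^2&v\in V_1,\\ \frac32(x-1)^2&v\in V_2,\\ \frac12(x-\frac12)^2&\text{otherwise.}\end{cases}$$
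Since $|V_1|=|V_2|$, we have $x^*=1/2$ and $F(x)-F(x^*)\ge\frac12(x-\frac12)^2$.

Let $S_t=\sum_{s\le t}\|\Delta^s\|_\infty$. Each $|\Delta_v^s|$ is exponential with rate $\beta_s$, so
$$\mathbb ES_\infty\le(1+\log N)\sum_s\beta_s^{-1}\le1/8.$$

Let $v\in V_1$. The first step gives $x_v^1\le-1+S_1$. Since $f_v'\ge0$ on $[-1,1]$, every later step satisfies
$$x_v^t\le(\Phi_tx^{t-1})_v+\|\Delta^t\|_\infty .$$
The projection preserves this inequality because the right side is at least $-1$.

Thus $u^t=(1+x^{t+1}-S_{t+1})/2$ is a subsolution on the first arm, with the weights shifted by one round. Lemma D.1 gives
$$x_v^{t+1}\le-1+S_\infty+2m_t+2y_v^t\qquad(v\in V_1).$$

All other values are at most $1$, and $|V_1|\ge N/2-C$. Each level has a bounded number of vertices, so Theorem 3.2 gives $\sum_{v\in V_1}\mathbb Ey_v^t\le C/a$. With $\theta=c_0a$, it follows that
$$\mathbb E\bar x^{t+1}\le\frac18+\frac C{aN}+C(1+a^2t)e^{-\theta L}.$$
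This is at most $1/4$ when $aN$ is large and $t\le cN^2e^{caN}$ with $c$ small. Hence $\mathbb E\tilde x\le1/4$, and Jensen's inequality gives a loss of at least $\frac12(\frac14)^2=\frac1{32}$. ∎

## F Proof of Theorem 4.2

Condition on $x=x^{t-1}$, and let $\mathcal E=\sum(x_u-x_v)^2$, where the sum is over edges. Since $0\preceq W\preceq I$ and $W\mathbf 1=\mathbf 1$,
$$\|Wx-x^*\mathbf 1\|^2\le\|x-x^*\mathbf 1\|^2-\frac{\mathcal E}{2d_{\max}}.$$
We have $R_v(x)^2\le2\sum_{u\sim v}(x_u-x_v)^2$. So the random part of (3) has total variance
$$\frac{a^2}{12}\sum_vR_v(x)^2\le\frac{a^2\mathcal E}3\le\frac{\mathcal E}{3d_{\max}} .$$
Cauchy–Schwarz along a shortest path gives $\mathcal E\ge\operatorname{osc}(x)^2/D$. Convexity and the gradient bound give
$$f_v'(x_v)\big((Wx)_v-x^*\big)\ge f_v(\bar x)-f_v(x^*)-2G\operatorname{osc}(x).$$

The projection is nonexpansive, and the two noises are independent and centered. Expanding the square yields
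$$\begin{aligned}\mathbb E\|x^t-x^*\mathbf 1\|^2\le{}&\|x-x^*\mathbf 1\|^2-2\eta_tN\big(F(\bar x)-F(x^*)\big)+\eta_t^2NG^2+\frac{2N}{\beta_t^2}\\&+4\eta_tNG\operatorname{osc}(x)-\frac{\operatorname{osc}(x)^2}{6Dd_{\max}} .\end{aligned}$$
The last line is at most $24\eta_t^2N^2G^2Dd_{\max}$. Take expectations, sum over $2\le t\le K$, and use $\|x^1-x^*\mathbf 1\|^2\le4N$. Dividing by $2N\sum\eta_t$ and applying the convexity of $F$ completes the proof. ∎
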